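# Risk-aware linear bandits without convex loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a risk-aware linear bandit, some statistics of the reward other than its mean are linear in the action. Efficient algorithms are known when these statistics minimize a convex loss. Convexity fails for the usual losses of higher-order elicitable risk measures and for many likelihoods outside exponential families. We show that it is not needed. Suppose that a vector risk measure is elicited by a Lipschitz loss whose expectation has a separated minimum with positive local curvature. We give an optimistic algorithm with regret $\tilde O(d\sqrt T+d^2)$ against adversarial action sets, which runs in the time of LinUCB plus a polynomial in $d$ and $\log T$. The result covers every regular parametric family of rewards under every Lipschitz risk criterion. We then dispense with the loss: a regular identification function suffices for $\sqrt T$ regret in polynomial time. For smooth risk measures of finitely valued rewards this yields a dichotomy between polynomial-time $\sqrt T$ regret and linear regret. Finally, under lattice assumptions, the constants cannot all be polynomial in the conditioning of the loss.

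## 1 INTRODUCTION

Linear bandits owe their tractability to least squares. Ridge regression is cheap to update and comes with a confidence ellipsoid, which gives regret $\tilde O(d\sqrt T)$ over $T$ rounds in dimension $d$ (Abbasi-Yadkori et al., 2011). Saux and Maillard (2023) carried this scheme from the mean to scalar risk measures elicited by a strongly convex loss, such as expectiles. They formulated their model for vector risk measures and for arbitrary linearly parametrized reward laws, and left higher-order elicitation and non-smooth losses open.

At that level of generality the loss is usually not convex. This is so for the standard losses of (mean, variance) and (VaR, CVaR) (Fissler and Ziegel, 2016), for robust location and scale functionals, and for mixture likelihoods. General statistical guarantees exist, but they use regression oracles (Foster and Rakhlin, 2020; Farsang et al., 2022) or ignore computation (Chen and Rakhlin, 2025). The algorithms that are both efficient and optimal treat generalized linear bandits (GLB), whose negative log-likelihood is convex (Faury et al., 2022; Zhang et al., 2025).

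Known ways around non-convexity need extra structure. They assume a monotone link (Kakade et al., 2011), a benign landscape (Mei et al., 2018), a convex reparametrization (Barakat et al., 2026), or a favourable covariate distribution (Diakonikolas et al., 2025; Dey et al., 2026). For a general Lipschitz loss and arbitrary covariates, the algorithms of Zhang et al. (2015) reach excess risk $\varepsilon$ in time exponential in $1/\varepsilon$. The same paper shows that empirical risk minimization in time polynomial in $1/\varepsilon$ is impossible unless RP = NP, even for one fixed loss. Regret $\sqrt T$ calls for polynomially small $\varepsilon$.

In this work we show that a well-specified model escapes this obstruction, with no assumption on the global shape of the loss or on the distribution of the actions.

**Contributions** We replace the loss by a polynomial whose degree does not depend on the target accuracy (Lemma 1), and run gradient descent on moments of the parameter (Proposition 2). This gives optimal regret in polynomial time for regular elicitable risk measures of any order (Theorem 3). We extend polynomial-time $\sqrt T$ regret to identifiable risk measures (Theorem 4), and deduce a dichotomy (Corollary 5). Theorem 6 shows what is lost with convexity: polynomial dependence on the conditioning.

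Several tools are borrowed:

- moment relaxations (Lasserre, 2001) and kernelized polynomial approximation (Shalev-Shwartz et al., 2011);
- antisymmetric pairwise tests (Baraud et al., 2017);
- online-to-confidence-set conversion (Abbasi-Yadkori et al., 2012);
- online Newton steps with a per-round projection (Hazan et al., 2007; Luo et al., 2016), preceded by a localization stage (Faury et al., 2022).

**Notations** $|\cdot|$ is the Euclidean or Frobenius norm. For $H\succ0$, a vector $x$ and a matrix $\theta$, let $\|x\|_H^2=x^\top Hx$ and $\|\theta\|_H^2=\operatorname{tr}(\theta H\theta^\top)$. Thus $|\theta x|\le\|\theta\|_H\|x\|_{H^{-1}}$. We write $\|Z\|_{\psi_2}=\inf\{s:\mathbb E e^{|Z|^2/s^2}\le2\}$, and a bar denotes expectation over the reward. Polynomials on $\mathbb R^p$ of degree at most $k$ in each variable are identified with their coefficient vectors: $q(\xi)=\langle q,\phi(\xi)\rangle$, where $\phi(\xi)=(\xi^\alpha)_{\alpha\in\{0,\dots,k\}^p}$. For a multi-index, $|\alpha|=\sum_j\alpha_j$.

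## 2 CONTEXTUAL BANDITS WITH VECTOR RISK MEASURES

Let $\mathcal P$ be a class of reward laws and $\rho\colon\mathcal P\to\Xi=[-1,1]^p$ a vector risk measure. At time $t$ the agent sees a finite set $\mathcal X_t\subset\mathbb R^d$, which may depend on the past, and plays $X_t\in\mathcal X_t$. Given everything up to that point, the reward $Y_t$ has a law $\nu_t\in\mathcal P$ with
$$\rho(\nu_t)=\theta^*X_t,$$
for an unknown $\theta^*\in\mathbb R^{p\times d}$. The laws $\nu_t$ are otherwise arbitrary.

**Assumption 1 (Prior Bounds).** $|\theta^*|\le S$, and every offered action satisfies $|x|\le L$ and $\theta^*x\in\Xi$.

**Regret** The agent maximizes a known 1-Lipschitz criterion $U\colon\mathbb R^p\to\mathbb R$, for instance the CVaR coordinate or a mean-variance tradeoff. Its regret is
$$\mathcal R_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}U(\theta^*x)-U(\theta^*X_t)\Big).$$
Our running times count real arithmetic operations, square roots, and evaluations of $U$ and of the functions that define the model.

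**Elicitation Without Convexity** We use a loss $\mathcal L\colon\mathbb R\times\Xi\to\mathbb R$ and a score $g\colon\mathbb R\times\Xi\to\mathbb R^p$, typically $g=\partial_\xi\mathcal L$. The following conditions are uniform versions of the textbook conditions for M-estimation from a single law.

**Assumption 2 (Regular Elicitation).** There are $m,\sigma,\Delta,G>0$ and $r\in(0,1]$ such that the following hold for all $\nu\in\mathcal P$ and $\xi,\xi'\in\Xi$, with $Y\sim\nu$ and $\xi^*=\rho(\nu)$.

*(i) Separation.* $\bar{\mathcal L}(\xi)-\bar{\mathcal L}(\xi^*)\ge\Delta\,\mathbf 1\{|\xi-\xi^*|\ge r/2\}$.

*(ii) Local curvature.* If $|\xi-\xi^*|\le r$, then $\langle\bar g(\xi),\xi-\xi^*\rangle\ge m|\xi-\xi^*|^2$ and $\|g(Y,\xi)\|_{\psi_2}\le\sigma$.

*(iii) Size.* $\bar{\mathcal L}$ is $G$-Lipschitz, $\|\mathcal L(Y,\xi)-\mathcal L(Y,\xi')\|_{\psi_2}\le G$ and $\|g(Y,\xi)\|_{\psi_2}\le G$.

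We call $\chi=G^2/(mr\Delta)$ the *conditioning*. The loss may be non-smooth, and its expectation may have many local minima. Taking $\xi$ at distance $r$ and $r/2$ from $\xi^*$ shows that $mr\le G$ and $\Delta\le Gr/2$. Hence $\chi\ge\max(1/r,G/m)$.

## 3 ANALYSIS OF LinUCB-NC

### 3.1 Polynomial Surrogates

Suppose that the agent describes its guess for $\xi^*$ by a finitely supported probability $\mu$ on $\Xi$, with mean $\hat\xi$. For a polynomial $q$, put
$$\operatorname{gain}(q;\mu,\xi^*)=\int q\,d\mu-q(\xi^*).$$
We want a polynomial, computed from one reward, whose expected gain controls $|\hat\xi-\xi^*|^2$.

A uniform approximation of $\mathcal L$ leaves an additive error, so its degree would have to grow with $T$. We instead compare pairs of points and weight each comparison by their squared distance. The error then becomes relative, and the local curvature absorbs it.

Let $k=2+\lceil576p\chi^2\rceil$, and let $b_y$ be the Bernstein polynomial of $\mathcal L(y,\cdot)$ of degree $k-2$ in each variable. Define
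$$q_{\mu,y}(\xi)=\langle g(y,\hat\xi),\xi\rangle+\frac m2|\xi-\hat\xi|^2+\frac{3G}{r\Delta}\int|\xi-\xi'|^2\big(b_y(\xi)-b_y(\xi')\big)\,\mu(d\xi').\tag{1}$$

**Lemma 1 (Surrogate of Fixed Degree).** *Under Assumption 2, for every $\nu\in\mathcal P$ and every $\mu$,*
$$\operatorname{gain}(\bar q_\mu;\mu,\xi^*)\ge\frac m4|\hat\xi-\xi^*|^2,\qquad\|q_{\mu,Y}\|_{\psi_2}\le Q_0:=16p\,2^{pk}\chi m .$$

The proof is in Appendix A.

### 3.2 Lifted Gradient Descent

For a matrix $\Gamma$, each monomial of $\Gamma v$ is a linear function of a tensor power of $v$. We run gradient descent on the coefficients of these linear functions. The iterates need not correspond to any distribution over matrices. It is enough that, at the *current* vector $v$, they give the moments of a probability on $\Xi$. This condition involves only $p$ variables.

> **Algorithm 1: LGD**
>
> **Input:** degree $k$, number of steps $N$, bounds $s\ge1$ and $Q>0$. Set $D=(k+1)^p$, $R=\sqrt D\,s^{pk}$ and $\eta=R/Q$.
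>
> For $n=1,\dots,N$:
> 1. Receive a unit vector $v_n$ and a box $\Xi_n\subseteq\Xi$. Set $z_n^\alpha=\sum_{i<n}c_i^\alpha\langle v_i,v_n\rangle^{|\alpha|}$ for each $\alpha$.
> 2. Output a finitely supported probability $\mu_n$ on $\Xi_n$ such that $u_n=\int\phi\,d\mu_n$ satisfies $|u_n-\phi(\xi)|^2\le|z_n-\phi(\xi)|^2+1/N$ for all $\xi\in\Xi_n$.
> 3. Receive a polynomial $q_n$ and store $c_n=u_n-z_n-\eta q_n$.

**Proposition 2 (Total Gain).** *Let $|\Gamma|\le s$, and suppose that $\Gamma v_n\in\Xi_n$ for all $n$. Suppose that, conditionally on all that precedes it, $q_n$ has mean $\bar q_n$ and $\|q_n\|_{\psi_2}\le Q_n$, where $Q_n$ is predictable and $\sum_nQ_n^2\le Q^2$. Then, with probability at least $1-\delta$, for all $n\le N$,*
$$\sum_{i\le n}\operatorname{gain}(\bar q_i;\mu_i,\Gamma v_i)\le8RQ\log(4/\delta).$$
*For vectors of dimension $O(d)$, LGD runs in total time $d\,(ND)^{O(p)}$.*

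The proof is in Appendix B.

### 3.3 Examples

**Example 1 (Smooth Expected Loss).** Suppose that (iii) holds and $\bar g=\nabla\bar{\mathcal L}$. Suppose also that $\xi^*$ is interior, that $\bar{\mathcal L}(\xi)-\bar{\mathcal L}(\xi^*)\ge m|\xi-\xi^*|^2$, and that the Hessians of $\bar{\mathcal L}$ are equicontinuous over $\mathcal P$. The Hessian at $\xi^*$ is then at least $2mI$. Choose $r$ so that the Hessians vary by at most $m$ over distance $r$. Assumption 2 holds with $\Delta=mr^2/4$. This applies to Tukey's biweight, kernel modes and Student location-scale functionals, on any class with such growth.

**Example 2 (Mean-Variance and CVaR).** Let rewards lie in $[-1,1]$. The potentials $\psi(y,a)=(y-a)^2$ and $\psi(y,a)=(a-y)_+/\alpha-a$ make $(a^*,c^*)=(\arg\min\bar\psi,\min\bar\psi)$ equal to (mean, variance) and $(\mathrm{VaR}_\alpha,-\mathrm{CVaR}_\alpha)$ respectively. Suppose that $u:=\bar\psi(a)-c^*\ge\gamma(a-a^*)^2$, which for CVaR follows from a density lower bound.

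Following Frongillo and Kash (2021), take $\mathcal L=(4-c)\psi(y,a)+c^2/2$ at $\xi=(a,c)$. The excess loss is $(4-c)u+(c-c^*)^2/2$, and convexity of $\psi$ gives
$$\langle\bar g(\xi),\xi-\xi^*\rangle\ge(4-2c+c^*)u+(c-c^*)^2\ge\min(\gamma,1)|\xi-\xi^*|^2.$$
These are easy cases, because (ii) holds on all of $\Xi$.

**Example 3 (Regular Parametric Families).** Let $Y_t\sim\varphi(\theta^*X_t)$ for a known family of densities $\varphi\colon\Xi\to L^1$. This is the general linear bandit of Saux and Maillard (2023). If $\varphi$ is injective and $C^1$ with injective differential, then Assumption 2 holds for a suitable bounded loss (Appendix D). The criterion $U$ may be any risk measure of $\varphi(\xi)$ that is Lipschitz in $\xi$.

One instance is the CVaR of a Gaussian mixture with a normal regime and an adverse regime. The weight, both means and both variances may all be affine in the action. It suffices that the two means range over disjoint intervals, and that the weights and variances stay positive.

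### 3.4 Regret Analysis

Take $k,Q_0$ from Lemma 1, $s=\max(1,SL)$, and $R$ from Algorithm 1. For $\delta\in(0,1)$, set
$$\Lambda=\log\Big(3+TS^2L^2\max\big(1,\tfrac{m^2}{\sigma^2}\big)\Big),\quad\ell=\log\frac4\delta,\quad h=\frac r{2\sqrt p},\quad K=1+\frac{32RQ_0}m,$$
$$N=\big\lceil(2K\ell d\Lambda/h^2)^2\big\rceil,\qquad\beta_0^2=K\ell\sqrt N,\qquad\beta^2=\frac{\sigma^2}{m^2}(1+d\Lambda+9\ell).$$

The algorithm keeps a coarse ellipsoid $(\tilde\theta,M)$ and a fine one $(\theta,H)$. When the coarse ellipsoid locates $\theta^*X_t$ within the range of the local curvature, the reward is used for a Newton step. Otherwise it is passed to LGD.

> **Algorithm 2: LinUCB-NC** (NC for non-convex)
>
> **Initialization:** $\theta=\tilde\theta=0$, $H=\frac{\sigma^2}{m^2S^2}I$ and $M=S^{-2}I$. Start LGD with $Q=Q_0\sqrt N$.
>
> For $t=1,\dots,T$, play $X_t\in\arg\max_{x\in\mathcal X_t}U(\theta x)+\beta\|x\|_{H^{-1}}$ and observe $Y_t$.
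>
> **Global round**, if $\beta_0\|X_t\|_{M^{-1}}>h$:
> 1. Give LGD the vector $(X_t/L,\sqrt{1-|X_t|^2/L^2})$ and the box $\Xi$. Receive $\mu_t$, with mean $\hat\xi_t$, and return $q_{\mu_t,Y_t}$.
> 2. Set $M\leftarrow M+X_tX_t^\top$ and $\tilde\theta\leftarrow\big(\sum_{\text{global }i\le t}\hat\xi_iX_i^\top\big)M^{-1}$.
>
> **Local round**, otherwise:
> 1. Let $\mathcal K_t=\Xi\cap(\tilde\theta X_t+[-h,h]^p)$. If $X_t=0$ or $\mathcal K_t=\emptyset$, skip the update. Otherwise let $\xi_t$ be the projection of $\theta X_t$ on $\mathcal K_t$.
> 2. Set $\theta'=\theta+(\xi_t-\theta X_t)(H^{-1}X_t)^\top/\|X_t\|^2_{H^{-1}}$.
> 3. Set $H\leftarrow H+X_tX_t^\top$, and then $\theta\leftarrow\theta'-\frac1m\,g(Y_t,\xi_t)(H^{-1}X_t)^\top$.

**Theorem 3 (Regret of LinUCB-NC).** *Under Assumptions 1 and 2, Algorithm 2 has at most $N$ global rounds and runs in time $O\big((d^2+pd)\sum_t|\mathcal X_t|\big)+N^{O(p)}$. With probability at least $1-2\delta$,*
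$$\mathcal R_T\le2\beta\sqrt{2dT\Lambda}+2\sqrt p\,(N+2d\Lambda).$$
*Here $N\le Cd^2\Lambda^2\ell^2$ with $\log C=O(p^2\chi^2\log(2+SL))$. In particular,*
$$\mathcal R_T=\tilde O\Big(\frac\sigma m\,d\sqrt T+Cd^2\Big).$$

The proof is in Appendix C.

**Remark 1.** The leading term involves only the noise and the curvature near the truth. It cannot be improved in general beyond logarithms, since the Gaussian linear bandit is a special case (Lattimore and Szepesvári, 2020, Theorem 24.2). The bound has the same form as the best efficient GLB bounds, whose $d^2$ term also carries a constant that can be exponentially large (Zhang et al., 2025).

**Remark 2.** With singleton action sets, the proof gives a result on regression. On any design, the final estimate satisfies $\sum_t|(\theta-\theta^*)X_t|^2\le\beta^2=\tilde O(\sigma^2d/m^2)$ with probability at least $1-2\delta$, where the sum omits at most $N$ points.

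## 4 BEYOND ELICITABILITY

A vector statistic can be the root of an estimating equation without minimizing any loss (Frongillo and Kash, 2015). We now assume only such an equation, given by a map $V$ from $\mathbb R\times\Xi$ to a Euclidean space. Write $\bar V_\nu(\xi)=\mathbb E_\nu V(Y,\xi)$.

**Assumption 3 (Regular Identification).**

*(i)* Each level set $\{\nu\in\mathcal P:\rho(\nu)=\xi\}$ is convex.

*(ii)* The only zero of $\bar V_\nu$ is $\rho(\nu)$, and the Jacobian there is injective.

*(iii)* The set $\{\bar V_\nu:\nu\in\mathcal P\}$ is compact in $C^1(\Xi)$, and $\|V(Y,\xi)\|_{\psi_2}$ is bounded over $\nu$ and $\xi$.

Nothing is assumed about the sign or symmetry of the Jacobians, which may vary with $\nu$. So no local curvature is given.

**Theorem 4 (Identifiable Risk Measures).** *Under Assumptions 1 and 3, there is a constant $c$, depending only on $(\mathcal P,\rho,V)$, with the following property. An algorithm running in time $O\big((d^2+pd)\sum_t|\mathcal X_t|\big)+c\,(dT)^{O(p)}$ has, with probability at least $1-\delta$,*
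$$\mathcal R_T\le c\,\big(d(1+SL)\log(3T/\delta)\big)^c\sqrt T.$$

The proof, in Appendix D, builds a surrogate that vanishes to high order on the diagonal and survives rescaling. LGD is then used repeatedly to shrink a confidence ellipsoid.

For finitely valued rewards, the identification function can be constructed from the risk measure.

**Corollary 5 (Dichotomy).** *Let $\mathcal O$ be a convex open subset of the relative interior of the simplex of laws on a finite set. Let $\rho\colon\mathcal O\to\Xi$ be $C^1$ with surjective differential.*

*(a) If $\rho$ has convex level sets, the conclusion of Theorem 4 holds for every compact convex $\mathcal P\subset\mathcal O$ and every criterion $U$.*

*(b) Otherwise, there are a segment $\mathcal P\subset\mathcal O$ and a linear criterion $U$ for which every algorithm has worst-case expected regret $\Omega(T)$, already with $d=2$.*

Thus, in this class, a risk measure that admits sublinear regret for all such $\mathcal P$ and $U$ admits $\tilde O(\sqrt T)$ regret in polynomial time. Part (b) is the classical mixing obstruction to elicitation, which Noarov and Roth (2023) use in a similar way for multicalibration. For scalar statistics, the passage from convex level sets to identification functions is in Steinwart et al. (2014). The new content is the efficiency in (a). The proof is in Appendix E.

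## 5 THE PRICE OF NON-CONVEXITY

For convex losses, the regret bounds of Saux and Maillard (2023) are polynomial in the conditioning. Our constant $C$ is not, and some such loss is unavoidable.

In the continuous learning with errors problem $\mathrm{CLWE}_{b,\gamma}$, one receives independent pairs $(y,z)$ with $y\sim\mathcal N(0,I_d/2\pi)$. The task is to decide between two cases:

- $z$ is uniform on $[0,1)$ and independent of $y$;
- $z=\gamma\langle w,y\rangle+e\bmod1$, where $w$ is a hidden uniform unit vector and $e\sim\mathcal N(0,b^2/2\pi)$.

Bruna et al. (2021) prove the following for $b\in(0,1)$ and $\gamma\ge2\sqrt d$ with $\gamma/b$ polynomially bounded. A polynomial-time algorithm for $\mathrm{CLWE}_{b,\gamma}$ yields polynomial-time quantum algorithms that approximate the worst-case lattice problems GapSVP and SIVP within polynomial factors.

**Theorem 6 (Hardness in the Conditioning).** *There are explicit families $\varphi_d$, with $p=1$, that satisfy Assumption 2 with $\chi=O(d^3)$ and have the following property. Take $U(\xi)=\xi$, $S=L=1$ and two actions per round. Suppose that a randomized algorithm uses $\operatorname{poly}(d,T)$ bit operations and has expected regret at most $\operatorname{poly}(d)\,T^{1-\varepsilon}$ on these families, for some $\varepsilon>0$. Then $\mathrm{CLWE}_{1/4,\,2\sqrt d}$ can be solved in polynomial time.*

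Song et al. (2021) used CLWE to prove hardness for periodic neurons. A periodic link is not identifiable, so Appendix F combines two incommensurable frequencies.

## 6 CONCLUSION

For a fixed regular risk measure, convexity of the loss is not what makes linear bandits tractable. A separated minimum with local curvature gives optimal regret, at the cost of LinUCB plus an additive term. A regular identification function gives $\sqrt T$ regret in polynomial time.

These are results about complexity. The constant $C$ is far too large for practical use, and Theorem 6 shows only that it cannot be made polynomial. We do not know its best order of growth, nor whether the exponent of $d$ in Theorem 4 must depend on the model. We also require every coordinate of $\rho$ to be linear in the action.

## A PROOF OF LEMMA 1

The Bernstein polynomial of degree $n$ of a function $f$ on $\Xi$ is $B_nf(\xi)=\mathbb Ef(Z)$. Here the coordinates $Z_j$ are independent, and $Z_j$ is the average of $n$ independent signs of mean $\xi_j$. Since $\mathbb E|Z-\xi|^2\le p/n$, a $G$-Lipschitz function satisfies $|B_nf-f|\le G\sqrt{p/n}$.

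Put $A=3G/(r\Delta)$, so that $AG=3\chi m$, and let $n=k-2$. Then $\bar b=B_n\bar{\mathcal L}$ and
$$2A\sup_\Xi|\bar b-\bar{\mathcal L}|\le6\chi m\sqrt{p/n}\le m/4.$$

**Gain** Let $e=|\hat\xi-\xi^*|$ and $v=\int|\xi-\hat\xi|^2d\mu$, so that $\int|\xi-\xi^*|^2d\mu=v+e^2$. The last term of (1) has zero integral against $\mu$, by antisymmetry. The gain therefore equals
$$\langle\bar g(\hat\xi),\hat\xi-\xi^*\rangle+\frac m2(v-e^2)+A\int|\xi-\xi^*|^2\big(\bar b(\xi)-\bar b(\xi^*)\big)d\mu.$$
By Assumption 2(i), the last term is at least $A\Delta I-\frac m4(v+e^2)$, where
$$I=\int|\xi-\xi^*|^2\,\mathbf 1\{|\xi-\xi^*|\ge r/2\}\,d\mu\ge\max(0,\;e^2-r^2/4).$$

We claim that $\langle\bar g(\hat\xi),\hat\xi-\xi^*\rangle+A\Delta I\ge me^2$. For $e\le r$ this follows from Assumption 2(ii). For $e>r$ the left side is at least
$$-Ge+\frac{9G}{4r}e^2\ge\frac Gre^2\ge me^2.$$
The gain is thus at least $me^2+\frac m2(v-e^2)-\frac m4(v+e^2)=\frac m4(v+e^2)$.

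**Norm** The $\ell^1$ norm of coefficients is submultiplicative and dominates the Euclidean norm. The basis polynomial $\binom ni2^{-n}(1+\xi)^i(1-\xi)^{n-i}$ has $\ell^1$ norm at most $\binom ni$. So the $\ell^1$ norms of the $p$-variate basis polynomials sum to at most $2^{pn}$.

The basis polynomials sum to 1. Hence, for fixed $\xi'$, each coefficient of $b_Y(\cdot)-b_Y(\xi')$ in this basis is an average of differences of losses, and has $\psi_2$ norm at most $G$. The polynomial $|\cdot-\xi'|^2$ has $\ell^1$ norm at most $4p$. Therefore
$$\|q_{\mu,Y}\|_{\psi_2}\le G+3pm+4p\,2^{pn}AG\le Q_0.\qquad\blacksquare$$

## B PROOF OF PROPOSITION 2

**Lemma 7.** *Let $Z_n$ be adapted real variables whose conditional $\psi_2$ norms are at most predictable numbers $s_n$. Let $\bar Z_n$ be their conditional means, and fix $\lambda>0$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $n$:*

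*(i)* $\sum_{i\le n}(\bar Z_i-Z_i)\le2\lambda\sum_{i\le n}s_i^2+\lambda^{-1}\log(1/\delta)$;

*(ii)* $\sum_{i\le n}Z_i^2\le\log2\sum_{i\le n}s_i^2+s_*^2\log(1/\delta)$, *if all $s_i$ are at most a constant $s_*$.*

**Proof.** If $\|Z\|_{\psi_2}\le s$, expanding the exponential gives $\mathbb EZ^{2j}\le j!\,s^{2j}$. With an independent copy $Z'$,
$$\mathbb Ee^{\lambda(\bar Z-Z)}\le\mathbb Ee^{\lambda(Z'-Z)}\le\sum_{j\ge0}(4\lambda^2s^2)^j\frac{j!}{(2j)!}\le e^{2\lambda^2s^2}.$$
Jensen's inequality gives $\mathbb Ee^{Z^2/s_*^2}\le2^{s^2/s_*^2}$. Apply Ville's inequality to the two resulting supermartingales. $\blacksquare$

**Lifting** Let $d'$ be the dimension of the $v_n$. On $\bigoplus_\alpha(\mathbb R^{d'})^{\otimes|\alpha|}$, define
$$A_nW=\big(\langle W^\alpha,v_n^{\otimes|\alpha|}\rangle\big)_\alpha.$$
Then $A_nA_i^*$ is diagonal with entries $\langle v_i,v_n\rangle^{|\alpha|}$. In particular $A_nA_n^*=I$.

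Let $W_*^\alpha=\bigotimes_j\Gamma_j^{\otimes\alpha_j}$, where the $\Gamma_j$ are the rows of $\Gamma$. Then $|W_*|\le R$ and $A_nW_*=\phi(\Gamma v_n)=:\phi_n^*$.

Put $W_n=\sum_{i<n}A_i^*c_i$, so that $z_n=A_nW_n$, and put $Z_n=\langle q_n,u_n-\phi_n^*\rangle$. By steps 2 and 3 of LGD,
$$|W_{n+1}-W_*|^2-|W_n-W_*|^2=|u_n-\eta q_n-\phi_n^*|^2-|z_n-\phi_n^*|^2\le\frac1N-2\eta Z_n+\eta^2|q_n|^2.$$
Summing, and using $R\ge1$, gives
$$\sum_{i\le n}Z_i\le RQ+\frac R{2Q}\sum_{i\le n}|q_i|^2.$$

**Concentration** By Lemma 7(ii) with $s_*=Q$, we have $\sum|q_i|^2\le Q^2\log(4/\delta)$ with probability at least $1-\delta/2$. The conditional $\psi_2$ norm of $Z_i$ is at most $2\sqrt DQ_i\le2RQ_i$. By Lemma 7(i) with $\lambda=1/(2RQ)$, with probability at least $1-\delta/2$,
$$\sum_{i\le n}(\bar Z_i-Z_i)\le4RQ+2RQ\log(2/\delta).$$
Since $\bar Z_i=\operatorname{gain}(\bar q_i;\mu_i,\Gamma v_i)$, the bound follows. The argument is unchanged if the steps occur at predictable random times, or stop early.

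**Implementing Step 2** Let $\epsilon=1/(12N\sqrt D)$. We have $|\phi(\xi)-\phi(\xi')|\le pk\sqrt D\,|\xi-\xi'|_\infty$ and $pk\le D$. So there is a grid $\mathcal G\subset\Xi_n$ of $O(ND^2)^p$ points such that $\phi(\mathcal G)$ is an $\epsilon$-net of $\phi(\Xi_n)$.

Let $u^\circ$ be the projection of $z_n$ on the convex hull of $\phi(\mathcal G)$, a set of diameter at most $2\sqrt D$. After $j$ Frank–Wolfe iterations for $|u-z_n|^2$, the suboptimality is at most $16D/(j+2)$ (Jaggi, 2013, Theorem 1). The suboptimality bounds $|u-u^\circ|^2$. Hence $O(D/\epsilon^2)$ scans of the grid give a probability $\mu_n$ on $\mathcal G$ with $|u_n-u^\circ|\le\epsilon$.

Fix $\xi\in\Xi_n$, and put $a=|u_n-\phi(\xi)|$ and $a'=|z_n-\phi(\xi)|$. The projection does not increase distances to points of $\phi(\mathcal G)$, so $a\le a'+3\epsilon$. As $a\le2\sqrt D$, we get $a^2-a'^2\le12\sqrt D\epsilon=1/N$. The running time follows. $\blacksquare$

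## C PROOF OF THEOREM 3

We use a standard identity. If $F(\theta)=|\theta|^2/S^2+\kappa\sum_i|\theta X_i-\hat\xi_i|^2$ has minimizer $\tilde\theta$, and $M=S^{-2}I+\kappa\sum_iX_iX_i^\top$, then
$$\|\theta^*-\tilde\theta\|_M^2=F(\theta^*)-F(\tilde\theta)\le1+\kappa\sum_i|\theta^*X_i-\hat\xi_i|^2.\tag{2}$$

**Counting Global Rounds** Over the whole run, $\log\det M$ and $\log\det H$ each increase by at most $d\Lambda$. A global round increases $\log\det M$ by at least $\log(1+h^2/\beta_0^2)\ge h^2/(2\beta_0^2)$. The number of global rounds is therefore at most
$$2\beta_0^2d\Lambda/h^2=\sqrt N\cdot2K\ell d\Lambda/h^2\le N.$$
This bound is deterministic. The running time follows from Proposition 2, the bounds $d,D\le N$, and rank-one updates of $H^{-1}$ and $M^{-1}$. The bound on $C$ follows from $k=O(p\chi^2)$ and $1/r\le\chi$.

**Coarse Ellipsoid** Apply Proposition 2 with $\Gamma=(L\theta^*,0)$, together with Lemma 1. With probability at least $1-\delta$,
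$$\sum_{t\text{ global}}|\hat\xi_t-\theta^*X_t|^2\le\frac4m\cdot8RQ_0\sqrt N\,\ell\le\beta_0^2-1.$$
On this event, (2) gives $\|\theta^*-\tilde\theta\|_M\le\beta_0$ at all times. Hence $\xi_t^*:=\theta^*X_t$ belongs to $\mathcal K_t$ on every local round.

**Fine Ellipsoid** Call round $t$ *valid* if it is local, $X_t\ne0$ and $\xi_t^*\in\mathcal K_t$. Validity is determined before $Y_t$ is drawn. On a valid round put $e_t=\xi_t-\xi_t^*$ and $g_t=g(Y_t,\xi_t)$. The box $\mathcal K_t$ has diameter at most $r$, so Assumption 2(ii) applies.

Write $\theta_t,H_t$ for the values at the start of round $t$. Expanding the square gives
$$\|\theta'-\theta^*\|_{H_t}^2-\|\theta_t-\theta^*\|_{H_t}^2=\frac{|\xi_t-\xi_t^*|^2-|\theta_tX_t-\xi_t^*|^2}{\|X_t\|^2_{H_t^{-1}}}\le0.$$
Since $(\theta'-\theta^*)X_t=e_t$, it follows that
$$\|\theta_{t+1}-\theta^*\|^2_{H_{t+1}}\le\|\theta_t-\theta^*\|^2_{H_t}+|e_t|^2-\frac2m\langle g_t,e_t\rangle+\frac{a_t|g_t|^2}{m^2},\tag{3}$$
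where $a_t=\|X_t\|^2_{H_{t+1}^{-1}}\le\min\big(1,\log(\det H_{t+1}/\det H_t)\big)$.

The next two sums run over the valid rounds up to an arbitrary time. Lemma 7(i), applied to $\langle g_t,e_t\rangle$ with $\lambda=m/(4\sigma^2)$, gives with probability at least $1-\delta/2$
$$\sum\langle g_t,e_t\rangle\ge\frac m2\sum|e_t|^2-\frac{4\sigma^2}m\ell.$$
Lemma 7(ii), applied to $\sqrt{a_t}\,|g_t|$, gives with probability at least $1-\delta/2$
$$\sum a_t|g_t|^2\le\sigma^2(d\Lambda+\ell).$$

On the three events, every update of $(\theta,H)$ occurs on a valid round. Initially $\|\theta^*\|^2_{H_1}\le\sigma^2/m^2$. Summing (3) shows that $\|\theta_t-\theta^*\|_{H_t}\le\beta$ for all $t$.

**Bounding the Regret** Since $U$ is 1-Lipschitz, $|U(\theta_tx)-U(\theta^*x)|\le\beta\|x\|_{H_t^{-1}}$. By optimism, the regret of round $t$ is at most $2\beta w_t$, where $w_t=\|X_t\|_{H_t^{-1}}$. It is also at most $2\sqrt p$.

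Over local rounds, $\sum\log(1+w_t^2)\le d\Lambda$. So at most $2d\Lambda$ local rounds have $w_t>1$, and the others satisfy $\sum w_t^2\le2d\Lambda$. Charge $2\sqrt p$ to each global round and to each local round with $w_t>1$. The Cauchy–Schwarz inequality bounds the rest by $2\beta\sqrt{2dT\Lambda}$. $\blacksquare$

## D PROOFS OF EXAMPLE 3 AND THEOREM 4

Both proofs use the compact set
$$\mathcal Z=\{(\xi',u,s)\in\Xi\times\mathbb S^{p-1}\times\mathbb R:\ \xi'+su\in\Xi\}.$$
For a $C^1$ map $f$ and $z=(\xi',u,s)\in\mathcal Z$, define
$$f[z]=\int_0^1\partial f(\xi'+tsu)\,u\,dt.$$
This is $(f(\xi'+su)-f(\xi'))/s$ if $s\ne0$, and $\partial f(\xi')u$ if $s=0$.

### D.1 Example 3

The set $\{\varphi[z]:z\in\mathcal Z\}$ is compact in $L^1$ and does not contain 0. Each of its elements has positive integral against its own sign, and so do nearby elements. A finite subcover gives a bounded vector statistic $\Psi$ and $c>0$ such that $\tau(\xi)=\int\Psi\,\varphi(\xi)$ satisfies $|\tau(\xi)-\tau(\xi')|\ge c|\xi-\xi'|$.

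Take $\mathcal L(y,\xi)=\frac12|\Psi(y)-\tau(\xi)|^2$ and $g=\partial_\xi\mathcal L$. The excess loss is $\frac12|\tau(\xi)-\tau(\xi^*)|^2$. Choose $r$ so that $\partial\tau$ varies by at most $c/2$ over distance $r$. For $|\xi-\xi^*|\le r$,
$$\langle\bar g(\xi),\xi-\xi^*\rangle=\langle\partial\tau(\xi)(\xi-\xi^*),\tau(\xi)-\tau(\xi^*)\rangle\ge\tfrac12|\tau(\xi)-\tau(\xi^*)|^2.$$
Assumption 2 holds with $m=c^2/2$ and $\Delta=c^2r^2/8$. Its bounds on size hold because $\mathcal L$ and $g$ are bounded. $\blacksquare$

### D.2 A Surrogate From an Identification Function

**Lemma 8.** *Under Assumption 3, there are an odd integer $a$ and a polynomial map $P(\xi,\xi')$ with two properties. Written in the variables $(\xi',\xi-\xi')$, every monomial of $P$ has degree at least $a$ in $\xi-\xi'$. For all $\nu\in\mathcal P$ and $\xi\in\Xi$,*
$$\langle P(\xi,\rho(\nu)),\bar V_\nu(\xi)\rangle\ge|\xi-\rho(\nu)|^{a+1}.$$

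**Proof.** For $z=(\xi',u,s)\in\mathcal Z$, let $\mathcal C_z=\{\bar V_\nu[z]:\rho(\nu)=\xi'\}$. This set is convex by (i), and avoids 0 by (ii). The condition $\rho(\nu)=\xi'$ means $\bar V_\nu(\xi')=0$, so the graph $\{(z,F):F\in\mathcal C_z\}$ is compact by (iii).

For each $z$, separation gives a vector $\omega_z$ with $\langle\omega_z,F\rangle>2$ on $\mathcal C_z$. By compactness of the graph, the same vector works for all points near $z$. A partition of unity gives a continuous map $\omega$ with $\langle\omega(z),F\rangle>2$ on the whole graph. By the Weierstrass theorem we may take $\omega$ polynomial, with 1 in place of 2.

Changing $(u,s)$ to $(-u,-s)$ changes $\mathcal C_z$ to $-\mathcal C_z$. So we may replace $\omega$ by $\frac12\big(\omega(\xi',u,s)-\omega(\xi',-u,-s)\big)$. Every monomial of $\omega$ then has odd total degree in $(u,s)$.

Let $a\ge\deg\omega$ be odd, and set $P(\xi'+su,\xi')=s^a\omega(\xi',u,s)$. A factor $u^\alpha s^j$ becomes
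$$u^\alpha s^{j+a}=(\xi-\xi')^\alpha\,|\xi-\xi'|^{j+a-|\alpha|}.$$
The last exponent is even and nonnegative. So this is a homogeneous polynomial of degree $j+a$ in $\xi-\xi'$. Finally, if $\xi'=\rho(\nu)$ then $\bar V_\nu(\xi)=s\bar V_\nu[z]$, and the inner product is at least $s^{a+1}$. $\blacksquare$

In particular $|P(\xi,\xi')|\le c_P|\xi-\xi'|^a$ on $\Xi^2$, for some $c_P$.

A partial derivative of $B_nf$ at $\xi$ is an average of the same partial derivative of $f$, at random points within mean square distance $O(p/n)$ of $\xi$. By Assumption 3(iii), we may therefore fix $n$ such that $B_n\bar V_\nu-\bar V_\nu$ is $1/(6c_P)$-Lipschitz for all $\nu$.

Given $\mu$ with mean $\hat\xi$, put $b_y=B_nV(y,\cdot)$ and $\tilde V_y(\xi)=V(y,\hat\xi)+b_y(\xi)-b_y(\hat\xi)$. Then
$$|\mathbb E\tilde V_Y(\xi)-\bar V_\nu(\xi)|\le|\xi-\hat\xi|/(6c_P).$$
In place of (1), use
$$q_{\mu,y}(\xi)=\int\Big(\langle P(\xi,\xi'),\tilde V_y(\xi)\rangle-\langle P(\xi',\xi),\tilde V_y(\xi')\rangle\Big)\mu(d\xi').\tag{4}$$
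Its degree in each variable is at most some $k$ that depends only on the model. Its integral against $\mu$ is zero.

Write $\xi^*=\rho(\nu)$, $e=|\hat\xi-\xi^*|$ and $\varrho=|\xi'-\xi^*|$. We have $\bar V_\nu(\xi^*)=0$ and $|\xi'-\hat\xi|+|\xi^*-\hat\xi|\le\varrho+2e$. Lemma 8 gives
$$\operatorname{gain}(\bar q_\mu;\mu,\xi^*)\ge\int\Big(\varrho^{a+1}-\tfrac16\varrho^a(\varrho+2e)\Big)d\mu\ge\frac12\int\varrho^{a+1}d\mu\ge\frac12e^{a+1}.\tag{5}$$
The last two steps use $e\le(\int\varrho^{a+1}d\mu)^{1/(a+1)}$ and Hölder's inequality.

### D.3 Proof of Theorem 4

Let $J=1+\lceil d\log_2(1+TS^2L^2)\rceil$ and $\bar w=\sqrt J\max(1,SL)$. A number $B\ge\bar w^2$ is fixed below.

**Algorithm** Time is divided into epochs. During an epoch, $(\tilde\theta,M)$ is the pair in (2), with $\kappa=J/B$, computed from the completed epochs. Put $w(x)=\sqrt J\|x\|_{M^{-1}}\le\bar w$. The agent plays a maximizer $X_t$ of $U(\tilde\theta x)+w(x)$, and sets $w_t=w(X_t)$. The epoch ends as soon as its sum of $w_t^2$ reaches $B$. That sum is therefore at most $2B$.

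Each epoch runs a fresh copy of LGD, with $s=1$ and $N=T$. Write $M=EE^\top$ and $\pi_t(\zeta)=\tilde\theta X_t+w_t\zeta$. LGD receives
$$v_t=E^{-1}X_t/|E^{-1}X_t|,\qquad\Xi_t=\Xi\cap\pi_t^{-1}(\Xi).$$
Rounds with $X_t=0$ or $\Xi_t=\emptyset$ are ignored. Let $\tilde\mu_t$ be the image under $\pi_t$ of the output of LGD, and let $\hat\xi_t$ be the mean of $\tilde\mu_t$. With $q$ as in (4), the polynomial returned to LGD is
$$q_t=w_t^{1-a}\;q_{\tilde\mu_t,Y_t}\circ\pi_t.$$

**Size of the Polynomials** When $\Xi_t\neq\emptyset$, the coordinates of $\tilde\theta X_t$ are at most $1+w_t$ in absolute value. By the first property in Lemma 8, $w_t^{-a}P(\pi_t\zeta,\pi_t\zeta')$ is a fixed polynomial in $(\zeta,\zeta',\tilde\theta X_t,w_t)$. Also, $\tilde V_y\circ\pi_t$ is a combination of a fixed number of values of $V(y,\cdot)$, with weights that are fixed polynomials in $(\zeta,\hat\xi_t,\tilde\theta X_t,w_t)$. Hence
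$$\|q_t\|_{\psi_2}\le c_1\bar w^{c_1}w_t$$
for a model constant $c_1\ge1$. We run LGD with $Q=c_1\bar w^{c_1}\sqrt{2B}$.

**Number of Epochs** A completed epoch multiplies $\det M$ by at least
$$1+\kappa\sum\|X_t\|^2_{M^{-1}}=1+\frac1B\sum w_t^2\ge2.$$
Since $\kappa\le1$, the total growth of $\det M$ is at most $(1+TS^2L^2)^d$. So at most $J-1$ epochs are completed.

**One Epoch** Suppose that $\|\theta^*-\tilde\theta\|_M^2\le J$ at the start of an epoch. Then $\Gamma=(\theta^*-\tilde\theta)E/\sqrt J$ satisfies $|\Gamma|\le1$ and $\pi_t(\Gamma v_t)=\theta^*X_t$. In particular $\Gamma v_t\in\Xi_t$.

Let $e_t=|\hat\xi_t-\theta^*X_t|$. By (5), the expected gain of $q_t$ is at least $\frac12w_t^2(e_t/w_t)^{a+1}$. Proposition 2 gives, with conditional probability at least $1-\delta/J$,
$$\sum w_t^2(e_t/w_t)^{a+1}\le F_0\sqrt B,\qquad F_0=23\sqrt D\,c_1\bar w^{c_1}\log(4J/\delta).$$
Take $B=F_0^2(2J)^{a+1}$. By Hölder's inequality,
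$$\sum e_t^2\le(2B)^{1-\frac2{a+1}}\big(F_0\sqrt B\big)^{\frac2{a+1}}\le B/J.$$
So this epoch adds at most 1 to the right side of (2).

**Conclusion** By induction over epochs, with probability at least $1-\delta$ we have $\|\theta^*-\tilde\theta\|_M^2\le J$ throughout. Optimism then gives
$$\mathcal R_T\le2\sum_tw_t\le2\sqrt{2BJT},$$
which has the stated form. The running time follows from Proposition 2. $\blacksquare$

## E PROOF OF COROLLARY 5

**(a)** Let $n$ be the number of reward values. For $\xi$ in the open set $\rho(\mathcal O)$, the level set $\mathcal O_\xi$ is a convex $C^1$ manifold of dimension $n-1-p$. It is therefore open in its affine hull. It is also closed in the intersection of that hull with $\mathcal O$, which is connected, so it equals this intersection. Its linear span $E_\xi\subset\mathbb R^n$ thus has dimension $n-p$ and satisfies $E_\xi\cap\mathcal O=\mathcal O_\xi$.

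Choose a basis of $E_\xi$ inside $\mathcal O_\xi$, and a $C^1$ local right inverse of $\rho$ through each basis vector. These give a $C^1$ basis of $E_{\xi'}$ for $\xi'$ near $\xi$. Hence the orthogonal projector $\Pi_\xi$ onto $E_\xi^\perp$ is $C^1$ in $\xi$. For $\nu\in\mathcal O$, we have $\Pi_\xi\nu=0$ exactly when $\rho(\nu)=\xi$.

Given $u\in\mathbb R^p$, choose $\dot\nu$ of total mass zero with $\partial\rho(\nu)\dot\nu=u$. Differentiating $\Pi_{\rho(\nu)}\nu=0$ gives $(\partial_u\Pi)\nu=-\Pi\dot\nu$. If this vanishes, then $\dot\nu$ is tangent to the level set, so $u=0$. The Jacobian of $\xi\mapsto\Pi_\xi\nu$ at $\rho(\nu)$ is therefore injective.

Let $\vartheta$ be a $C^1$ cutoff with compact support in $\rho(\mathcal O)$, equal to 1 near $\rho(\mathcal P)$. With $\delta_y$ the point mass at $y$, the map
$$V(y,\xi)=\big(\vartheta(\xi)\Pi_\xi\delta_y,\ 1-\vartheta(\xi)\big)$$
satisfies Assumption 3.

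**(b)** Take $\nu_0,\nu_1$ with the same value $\xi$, and a mixture $\nu=(1-\lambda)\nu_0+\lambda\nu_1$ with value $\xi'\ne\xi$. Let $\mathcal P=[\nu_0,\nu_1]$ and $U=\langle\xi-\xi',\cdot\rangle/|\xi-\xi'|$. The actions are the two basis vectors of $\mathbb R^2$. The columns of $\theta^*$ are $\xi$ and $\xi'$, in a uniformly random order.

Before play, draw independent Bernoulli($\lambda$) labels $i_t$. At time $t$ the better action has law $\nu_{i_t}$ and the other has law $\nu$. Every realization of the order and the labels is a valid instance, with $S=\sqrt{2p}$ and $L=1$.

After averaging over the labels, the rewards are i.i.d. with law $\nu$, whatever is played. The actions are thus independent of the order of the columns, and the average regret is $T|\xi-\xi'|/2$. $\blacksquare$

## F PROOF OF THEOREM 6

**The Family** Put $\omega_j=2^{j/2}\cdot2d$ for $j\in\{0,1\}$. Let $\varphi_d(\xi)$ be the law of
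$$Y=j+\big((\omega_j\xi+e)\bmod1\big),$$
where $j$ is uniform and, given $j$, $e\sim\mathcal N(0,2^j/(32\pi))$. Take $\mathcal L(y,\xi)=-\cos2\pi(y-\omega_{\lfloor y\rfloor}\xi)$ and $g=\partial_\xi\mathcal L$.

Write $u=\xi-\xi^*$ and $a_j=\exp(-2^j\pi/16)\ge1/2$. Then
$$\bar{\mathcal L}(\xi)-\bar{\mathcal L}(\xi^*)=\sum_ja_j\sin^2(\pi\omega_ju)\ge2\epsilon^2,\qquad\epsilon=\max_j\operatorname{dist}(\omega_ju,\mathbb Z).$$

Let $r=1/(12d)$. For $|u|\le r$ we have $|\omega_ju|\le1/4$, so
$$u\,\bar g(\xi)=\pi\sum_ja_j\omega_j\,u\sin(2\pi\omega_ju)\ge d^2u^2.$$
Assumption 2(ii) and (iii) hold with $m=d^2$ and $\sigma=G=22d$.

For $r/2\le|u|\le2$, let $n_j$ be an integer nearest to $\omega_ju$. If $n_0=0$, then $\epsilon\ge1/12$. Otherwise, since $|n_0|\le4d$ and $|n_1|\le6d$,
$$1\le|2n_0^2-n_1^2|=|\sqrt2n_0-n_1|\,|\sqrt2n_0+n_1|\le(1+\sqrt2)\epsilon\cdot12d.$$
In both cases $\epsilon\ge1/(29d)$. Assumption 2(i) holds with $\Delta=2/(29d)^2$, and $\chi=O(d^3)$.

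**Simulating the Bandit** Let $\gamma=2\sqrt d$. In each round draw $j$ uniformly. If $j=0$, take one CLWE sample $(y,z)$. If $j=1$, take two samples and set $y=(y'+y'')/\sqrt2$ and $z=z'+z''\bmod1$.

Offer the actions $\pm x_t$, where $x_t=y/\sqrt d$. If the agent plays $\pm x_t$, return $j+(\pm z\bmod1)$. Abort if some $|x_t|>1$, which has probability at most $Te^{-\Omega(d)}$, or if the agent exceeds its time bound.

In the planted case, $j$ is independent of $x_t$, and $z=\omega_j\langle w,x_t\rangle+e\bmod1$ with the required symmetric noise. Conditionally on all $|x_t|\le1$, this is a valid instance of $\varphi_d$ with $\theta^*=w^\top$.

**Recovering the Secret** For every unit vector $v$, $\mathbb E|\langle v,x_t\rangle|=\mu_0:=1/(\pi\sqrt d)$. Let
$$Z=\sup_{|v|=1}\Big|\frac1T\sum_t|\langle v,x_t\rangle|-\mu_0\Big|.$$
Symmetrization and contraction give $\mathbb EZ\le4\sqrt{\mathbb E|x_t|^2/T}\le2/\sqrt T$. The average action $\bar X=\frac1T\sum_tX_t$ satisfies
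$$|\bar X|\le\mu_0+Z,\qquad\langle w,\bar X\rangle\ge\mu_0-Z-\mathcal R_T/T.$$
For a large enough polynomial $T=T(d)$, Markov's inequality gives $Z\le d^{-3}$ and $\mathcal R_T/T\le d^{-3}$ with probability $1-o(1)$. Then $\hat w=\bar X/|\bar X|$ satisfies $|\hat w-w|^2\le6d^{-3}/\mu_0$, so that $\gamma^2|\hat w-w|^2=o(1)$.

**Deciding** On a fresh sample, consider $\cos2\pi(z-\gamma\langle\hat w,y\rangle)$. In the uniform case its mean is 0, whatever $\hat w$ is. In the planted case its mean is
$$\exp\big(-\pi/16-\pi\gamma^2|\hat w-w|^2\big),$$
which is at least $1/2$ with probability $1-o(1)$. Average it over $d$ fresh samples, and answer "planted" if the run did not abort and the average exceeds $1/4$. This decides $\mathrm{CLWE}_{1/4,\,2\sqrt d}$ in polynomial time with error probability $o(1)$. $\blacksquare$
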